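# A Direct Proof of the Exploration Loss Bound for MDP Abstractions

Claude

*Autonomous unpublished manuscript*

## Abstract

A coarse model of a Reinforcement Learning (RL) task can steer exploration in the original domain, provided that the behaviour it encourages is close to optimal. Cipollone, De Giacomo, Favorito, Iocchi and Patrizi (2023) made this precise with a bound on the *exploration loss* of an abstraction. Their proof combines two lemmas on the values of options with an external value-preservation result. We give a self-contained proof that consists of one chain of three inequalities. It rounds optimal values up to their supremum on each frontier between blocks, exchanges the two policies, and undoes the rounding. The argument needs no options and no auxiliary theorem beyond the Markov property. It also yields a smaller bound, which two examples show to be nearly the best of its form.

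## 1 Introduction

An RL agent that is rewarded only on reaching a goal may wander for a long time before it learns anything. One remedy is to group states into blocks, solve a small Markov Decision Process (MDP) over the blocks, and turn the solution into additional rewards. In a building, for instance, the blocks may be rooms, and the small model suggests which room to visit next.

Cipollone et al. (2023) study how much value is lost by following the policy that these rewards induce. Their answer involves two parameters. The first, $\epsilon$, compares that policy with an optimal one, looking only at when a block is left and which block comes next. The second, $\nu$, measures how much it matters through which "door" the next block is entered. With $n$ blocks and discount factor $\gamma$, their main theorem bounds the loss by

$$\frac{2n(\epsilon+\gamma\nu)}{(1-\gamma)^2}. \tag{1}$$

Our proof rests on the following idea. Suppose that an agent leaving its block is paid as if it had used the best door into the block it reaches. This payment depends only on the time of exit and on the next block, so the two policies receive almost the same amount. The optimal policy receives at least its true value. The other policy is overpaid by at most $\gamma(2\nu+L)$, where $L$ is the loss we want to bound. Solving for $L$ ends the proof.

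This paper contributes: (i) a short, self-contained proof of (1); (ii) a stronger bound from the same argument, whose $\nu$ term is smaller by a factor $n/(1-\gamma)$; (iii) two examples showing that its coefficients are optimal or nearly so.

## 2 Preliminaries

**Notation.** A mapping $\phi:\mathcal S\to\bar{\mathcal S}$ splits $\mathcal S$ into *blocks*, and we identify each $\bar s\in\bar{\mathcal S}$ with the block $\phi^{-1}(\bar s)$. We write $n=|\bar{\mathcal S}|<\infty$, and $\mathbb I(\cdot)$ for an indicator.

**Markov Decision Processes.** Let $\mathcal M=\langle\mathcal S,\mathcal A,T,R,\gamma\rangle$ have transition probabilities $T(s,a,s')$, rewards $R(s,a,s')$ and discount factor $0<\gamma<1$. As in the original analysis, states are discrete and policies are maps $\rho:\mathcal S\to\mathcal A$. The expected discounted return of $\rho$ from $s$ is $V^\rho(s)$. We fix an optimal policy $\rho^*$, with value $V^*$.

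**Abstractions and Reward Shaping.** An abstraction is a pair $\langle\bar{\mathcal M},\phi\rangle$, where $\bar{\mathcal M}$ is an MDP over $\bar{\mathcal S}$ with optimal value $\bar V^*$. Shaping the rewards of $\mathcal M$ (Ng, Harada, and Russell 1999) with the potential $\bar V^*\circ\phi$ gives the *biased MDP*, whose optimal policy is denoted by $\rho^{b*}$. We will only use the fact that $\rho^{b*}$ is a policy for $\mathcal M$.

## 3 Abstraction Quality

We first recall the setting of Cipollone et al. (2023), to whom the four definitions below are due.

**Definition 1.** $\mathcal M$ is a *goal MDP*, with goals $\mathcal G\subseteq\mathcal S$, if $R(s,a,s')=\mathbb I(s\notin\mathcal G,\ s'\in\mathcal G)$ and $V^*$ vanishes on $\mathcal G$.

**Assumption 1.** $\mathcal M$ is a goal MDP, and $\mathcal G$ is a union of blocks.

This follows from Assumptions 1 and 2 of the original paper, under which $\mathcal G$ is the preimage of the abstract goals.

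**Definition 2.** The *loss* of a policy is $L(\rho)=\sup_{s}|V^*(s)-V^\rho(s)|$. The *exploration loss* of an abstraction is $L(\rho^{b*})$.

**Frontiers and exits.** The doors from one block into another form the *frontier*

$$F(\bar s,\bar s')=\{s'\in\bar s' : T(s,a,s')>0\text{ for some }s\in\bar s,\ a\in\mathcal A\}.$$

**Definition 3.** The *abstract value approximation* is the least $\nu\ge0$ such that, for all $\bar s\ne\bar s'$, the function $V^*$ stays within $\nu$ of some constant $W(\bar s,\bar s')$ on $F(\bar s,\bar s')$.

In particular, the optimal values of two states on the same frontier differ by at most $2\nu$. As printed, the original definition also includes the pairs $\bar s=\bar s'$, although its running example and its proof concern only distinct blocks. Omitting these pairs can only decrease $\nu$, so our theorem covers both readings.

For $\bar s'\neq\phi(s)$ and $k\ge0$, let $p(\bar s',k\mid s,\rho)$ be the probability that, under $\rho$ and from $s$, the first $k$ transitions stay in $\phi(s)$ and the next one enters $\bar s'$.

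**Definition 4.** Policies $\rho_1$ and $\rho_2$ have *abstract similarity* $\epsilon$ if

$$|p(\bar s',k\mid s,\rho_1)-p(\bar s',k\mid s,\rho_2)|\le\epsilon\qquad\text{for all } s\in\mathcal S,\ \bar s'\ne\phi(s),\ k\ge0.$$

**Bounding the exploration loss.** The main result applies to any policy that is similar to an optimal one. Proofs are given in Appendix A.

**Theorem 1.** *Under Assumption 1, let $\nu$ be the abstract value approximation, and let $\rho$ and $\rho^*$ have abstract similarity $\epsilon$. Then*

$$L(\rho)\le\frac{(n-1)\,\epsilon}{(1-\gamma)^2}+\frac{2\gamma\nu}{1-\gamma}. \tag{2}$$

Each term of (2) is at most the corresponding term of (1). Hence, the choice $\rho=\rho^{b*}$ gives Theorem 1 of Cipollone et al. (2023).

Under the printed form of Definition 3, even exit times are unnecessary. The same chain can be applied to a single transition, which improves the bound further.

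**Proposition 1.** *In the setting of Theorem 1, suppose that $\nu$ is chosen so that the condition of Definition 3 also holds for $\bar s=\bar s'$. Then $L(\rho)\le\bigl((n-1)\epsilon+2\gamma\nu\bigr)/(1-\gamma)$.*

**Comparison with the original proof.** The original argument decomposes each policy into options and has four stages:

1. It unrolls $Q^*(s,o)$, the value of running an option and then acting optimally, over all paths inside a block (their Lemma 1).
2. It marginalizes this series into a lower and an upper estimate around $W$ (their Lemma 2).
3. It subtracts the two estimates, regroups the terms, and clips $W$.
4. It passes from one option to a whole policy by a result of Abel et al. (2020).

Two choices remove most of this work. First, we evaluate each policy with its own continuation. The hybrid value $Q^*(s,o)$ never appears, so stage 4 is not needed, and a single use of the Markov property takes the place of stage 1. Second, we represent a frontier by its supremum instead of a central value. The supremum needs no clipping, and it lets us put the frontier error and all future loss into one pointwise estimate, which replaces the series manipulations of stages 2 and 3.

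The pointwise estimate also explains the better bound. The error $2\gamma\nu$ is paid once, inside an expectation, whereas the original proof pays it for every block and every exit time.

## 4 Validation

We check how much the short proof gives away by solving two small domains exactly. Nothing in this section is needed for Theorem 1.

**Environments.** Fix $n\ge3$ and $0<\lambda\le1$. There are $n-2$ absorbing goals, each forming its own block, and two rooms $\{h_i,w_i,z_i\}$, for $i=1,2$. The state $z_i$ is an absorbing trap. From $w_i$, the agent moves to a uniformly chosen goal with probability $\lambda$, and otherwise stays in place. Thus, $w_i$ has value $v=\lambda/(1-\gamma+\gamma\lambda)$. There are two actions, *good* and *bad*, which differ only at $h_1$ and $h_2$. In both domains, always choosing *good* is optimal. We let $\rho$ always choose *bad*, which never leads from $h_i$ to a goal.

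**Dependence on $\nu$.** From $h_i$, let *good* lead to $w_{3-i}$ and *bad* to $h_{3-i}$. Both actions enter the other room immediately, so $\epsilon=0$. The two states on a frontier between the rooms have optimal values $v$ and $\gamma v$, so $\nu=(1-\gamma)v/2$. Therefore,

$$L(\rho)=\gamma v=\frac{2\gamma\nu}{1-\gamma},$$

and (2) holds with equality.

**Dependence on $\epsilon$.** Now let both actions lead from $h_i$ to $h_{3-i}$ with probability $1-\lambda$. With the remaining probability, *good* draws the next state as if the agent were in $w_i$, while *bad* leads to $z_i$. Each frontier between distinct blocks has at most one state, so $\nu=0$. The exit probabilities differ only for the goal blocks, by $\lambda^2(1-\lambda)^k/(n-2)$, so $\epsilon=\lambda^2/(n-2)$. By symmetry, $V^*(h_i)=(1-\lambda)\gamma V^*(h_i)+\lambda v$, which gives

$$L(\rho)=v^2=\frac{(n-2)\,\epsilon}{(1-\gamma+\gamma\lambda)^2}.$$

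Letting $\lambda\to0$ shows that the factor $n-1$ in (2) cannot be lowered below $n-2$.

These examples concern Theorem 1 as stated, for arbitrary policies. We do not claim that this $\rho$ is optimal for some biased MDP.

## 5 Related Work

The closest work is Cipollone et al. (2023), which contains the only earlier proof of (1) that we know. We keep its idea of stopping at the first exit from a block. The resulting identity is an instance of the multi-time Bellman equation of Sutton, Precup, and Singh (1999). Value bounds for behaviours that end on leaving a block were developed by Isaza et al. (2008) and Abel et al. (2020). More recently, Cipollone, Iocchi, and Leonetti (2025) used the same frontiers, called entry states, to compare ground and abstract values under a different hypothesis, by induction on the number of options executed.

Our ingredients are classical, and the contribution is their combination into a short proof. Bounding an error by a constant plus $\gamma$ times itself is the usual route to the simulation lemma of Kearns and Singh (2002). Lobel and Parr (2024) review this argument and sharpen the lemma. They also improve a bound of Abel et al., under a hypothesis that compares options at individual ground states, whereas Definition 4 only compares them at blocks. Representing a set of states by extreme values is familiar from bounded-parameter MDPs (Givan, Leach, and Dean 2000) and from abstract value iteration (Jothimurugan, Bastani, and Alur 2021).

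## 6 Conclusion

We have derived the exploration loss bound by rounding values up on each frontier and comparing two expectations. The proof is self-contained and improves both terms of the bound. Like the original one, it takes the similarity $\epsilon$ as given. Estimating $\epsilon$ from the abstract model itself is a natural next step.

## References

Abel, D.; Umbanhowar, N.; Khetarpal, K.; Arumugam, D.; Precup, D.; and Littman, M. 2020. Value Preserving State-Action Abstractions. *AISTATS*, PMLR 108: 1639–1650.

Cipollone, R.; De Giacomo, G.; Favorito, M.; Iocchi, L.; and Patrizi, F. 2023. Exploiting Multiple Abstractions in Episodic RL via Reward Shaping. *AAAI*, 37(6): 7227–7234. arXiv:2303.00516.

Cipollone, R.; Iocchi, L.; and Leonetti, M. 2025. Realizable Abstractions: Near-Optimal Hierarchical Reinforcement Learning. arXiv:2512.04958.

Givan, R.; Leach, S.; and Dean, T. 2000. Bounded-Parameter Markov Decision Processes. *Artificial Intelligence*, 122: 71–109.

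Isaza, A.; Szepesvári, C.; Bulitko, V.; and Greiner, R. 2008. Speeding Up Planning in Markov Decision Processes via Automatically Constructed Abstractions. *UAI*. arXiv:1206.3233.

Jothimurugan, K.; Bastani, O.; and Alur, R. 2021. Abstract Value Iteration for Hierarchical Reinforcement Learning. *AISTATS*. arXiv:2010.15638.

Kearns, M.; and Singh, S. 2002. Near-Optimal Reinforcement Learning in Polynomial Time. *Machine Learning*, 49: 209–232.

Lobel, S.; and Parr, R. 2024. An Optimal Tightness Bound for the Simulation Lemma. arXiv:2406.16249.

Ng, A. Y.; Harada, D.; and Russell, S. 1999. Policy Invariance Under Reward Transformations: Theory and Application to Reward Shaping. *ICML*.

Sutton, R. S.; Precup, D.; and Singh, S. 1999. Between MDPs and Semi-MDPs: A Framework for Temporal Abstraction in Reinforcement Learning. *Artificial Intelligence*, 112: 181–211.

## A Proofs

### A.1 Theorem 1 – loss of a similar policy

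**Theorem 1.** *Under Assumption 1, let $\nu$ be the abstract value approximation, and let $\rho$ and $\rho^*$ have abstract similarity $\epsilon$. Then*

$$L(\rho)\le\frac{(n-1)\,\epsilon}{(1-\gamma)^2}+\frac{2\gamma\nu}{1-\gamma}.$$

*Proof.* Every policy $\sigma$ satisfies $0\le V^\sigma\le V^*$, so $V^\sigma$ vanishes on $\mathcal G$. Only the first entry into $\mathcal G$ therefore contributes to the return, and $V^\sigma\le1$. Hence, both $L:=L(\rho)$ and the value of arriving at a state,

$$U^\sigma(x):=\mathbb I(x\in\mathcal G)+\gamma V^\sigma(x),$$

lie in $[0,1]$. We write $U^*$ for $U^{\rho^*}$.

No value is lost at a goal, so fix a starting state $s\notin\mathcal G$. Let $X$ be the first state visited outside $\phi(s)$, reached at transition $K+1$. All integrands below are taken to be zero if the block is never left. Since $\phi(s)$ contains no goal, no reward precedes the exit, and the Markov property gives

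$$V^\sigma(s)=\mathbb E^\sigma\bigl[\gamma^K\,U^\sigma(X)\bigr]. \tag{3}$$

For $\bar s'\ne\phi(s)$, let $m(\bar s')\in[0,1]$ be the supremum of $U^*$ on $F(\phi(s),\bar s')$, or $0$ if this frontier is empty. Two states $x,y$ of this frontier share a block, so either both are goals or neither is. Thus,

$$U^*(y)-U^\rho(x)=\gamma\bigl(V^*(y)-V^*(x)\bigr)+\gamma\bigl(V^*(x)-V^\rho(x)\bigr)\le\gamma(2\nu+L).$$

Under any policy, the exit state $X$ lies on one of these frontiers. Taking the supremum over $y$, we get

$$U^*(X)\le m(\phi(X))\le U^\rho(X)+\gamma(2\nu+L). \tag{4}$$

By abstract similarity, the quantity

$$\mathbb E^\sigma\bigl[\gamma^K m(\phi(X))\bigr]=\sum_{\bar s'\ne\phi(s)}\ \sum_{k\ge0}\gamma^k\,m(\bar s')\,p(\bar s',k\mid s,\sigma)$$

changes by at most $\delta:=(n-1)\epsilon/(1-\gamma)$ when $\sigma$ passes from $\rho^*$ to $\rho$. Together with (3), (4) and $\gamma^K\le1$, this gives

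$$V^*(s)\ \le\ \mathbb E^{\rho^*}\bigl[\gamma^K m(\phi(X))\bigr]\ \le\ \mathbb E^{\rho}\bigl[\gamma^K m(\phi(X))\bigr]+\delta\ \le\ V^\rho(s)+\gamma(2\nu+L)+\delta. \tag{5}$$

The supremum over $s$ yields $(1-\gamma)L\le\delta+2\gamma\nu$, which is the claim. ∎

### A.2 Proposition 1 – one-step version

**Proposition 1.** *In the setting of Theorem 1, suppose that $\nu$ is chosen so that the condition of Definition 3 also holds for $\bar s=\bar s'$. Then $L(\rho)\le\bigl((n-1)\epsilon+2\gamma\nu\bigr)/(1-\gamma)$.*

*Proof.* In the previous proof, let $X$ be the state after one transition, set $K=0$, and define $m(\bar s')$ for $\bar s'=\phi(s)$ as well. Then (3) is the Bellman equation, and (4) still holds by the additional hypothesis. Let

$$d(\bar s')=\Pr\nolimits^{\rho^*}(X\in\bar s')-\Pr\nolimits^{\rho}(X\in\bar s').$$

These numbers sum to zero, and Definition 4 with $k=0$ gives $|d(\bar s')|\le\epsilon$ for $\bar s'\ne\phi(s)$. Therefore,

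$$\sum_{\bar s'}d(\bar s')\,m(\bar s')=\sum_{\bar s'\ne\phi(s)}d(\bar s')\bigl(m(\bar s')-m(\phi(s))\bigr)\le(n-1)\epsilon.$$

So (5) holds with $\delta=(n-1)\epsilon$, and we conclude as before. ∎
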